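# Scaled BAMDP Shaping: an Exact and Stable Characterization of Optimality-Preserving Pseudo-Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-rewards can speed up reinforcement learning (RL), but they can also change which way of learning is best. Lidayan et al. [1] proposed that a history-dependent pseudo-reward preserves Bayes-optimality in every Bayes-Adaptive MDP (BAMDP) exactly when it is a BAMDP potential-based shaping function (BAMPF). We show that this statement needs correcting, and we strengthen it. For any fixed sets of states, actions and rewards, the pseudo-rewards with uniformly convergent discounted sums that preserve Bayes-optimality are exactly the BAMPFs with vanishing discounted potential, combined with a positive rescaling of the reward that may depend on the initial state. Finitely supported priors over bandits already force this form, whereas known MDPs do not. We then prove that the characterization is stable. A bounded pseudo-reward that never causes Bayesian regret above $\epsilon$ is within $O(\epsilon^\theta)$ of this family on every trajectory. No linear bound holds: with $n$ possible outcomes per step and discount $\gamma$, the best exponent is $\log(1/\gamma)/(\log(n/\gamma)+O(1))$.

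## 1 Introduction

Intrinsic motivation (IM) and reward shaping supplement an agent's rewards with pseudo-rewards, which often depend on everything the agent has seen. A designer would like to know which of these can be optimized without harming the real objective. For shaping terms that depend on one transition, Ng et al. [2] identified the potential-based functions. Lidayan et al. [1] lifted the question to the BAMDP, whose states are histories and whose policies are RL algorithms. Their main theorem says that being potential-based on histories is necessary and sufficient for preserving Bayes-optimality.

Sufficiency is a telescoping argument. Necessity is harder than in an MDP, because we cannot choose the dynamics of a BAMDP freely: they must come from a prior over stationary MDPs. A pseudo-reward may misbehave only after one long history, and this is harmless unless some prior makes an optimal learner produce that history. The necessity argument in [1] treats a violation at the first step, using a known MDP. We show that no argument restricted to known MDPs can give the general result.

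Our main tool is a prior over bandits that leads every nearly optimal learner along an arbitrary history and then leaves it indifferent between two actions. Perturbing this prior reveals how the pseudo-reward trades off the two actions. From these trade-offs we recover the whole shaped return. This gives an exact characterization, in which potentials are joined by one further degree of freedom, a rescaling of the reward.

Next, we ask whether tolerating a little regret admits very different pseudo-rewards. We prove that it does not: small regret on bandit priors forces the shaped return to be uniformly close to an affine function of the real return. The dependence is a power law. We determine its exponent within an absolute constant factor, and within a factor tending to one as the number of outcomes grows.

## 2 Background

### 2.1 Markov Decision Processes

Fix finite sets of states $\mathcal S$, actions $\mathcal A$ and rewards $\mathcal R\subset\mathbb R$, with $|\mathcal A|,|\mathcal R|\ge2$, and a discount $\gamma\in(0,1)$. By an affine change of units, we take $\min\mathcal R=0$ and $\max\mathcal R=1$. An *outcome* is a pair $y=(r,s')\in\mathcal Y=\mathcal R\times\mathcal S$. We write $r(y)$ for its reward and $n=|\mathcal Y|$.

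An MDP $M$ consists of an initial state distribution and outcome distributions $M(y\mid s,a)$. We call $M$ a *bandit* if its initial state is deterministic and $M(y\mid s,a)$ does not depend on $s$. A history of length $t$ is $h_t=s_0a_0y_1\cdots a_{t-1}y_t$, and a *trajectory* is an infinite history. The return of a trajectory is $G=\sum_{t\ge0}\gamma^tr_{t+1}$.

### 2.2 Pseudo-Rewards

A pseudo-reward is a real function $F$ on histories of positive length. It gives the *shaped return*
$$G'=G+\sum_{t\ge0}\gamma^tF(h_{t+1}).$$
We call $F$ *regular* if this series converges uniformly over trajectories. Every $F$ that is bounded by a polynomial in $t$ is regular. As in [1], $F$ is a *BAMPF* if $F(h_t)=\gamma\phi(h_t)-\phi(h_{t-1})$ for a real potential $\phi$ on histories.

### 2.3 RL Problems as BAMDPs

A prior $p$ over MDPs defines a BAMDP [3]. Its policies are RL algorithms $\bar\pi$, that is, maps from histories to actions. Let $\mathbb E_{p,\bar\pi}$ denote expectation when $M\sim p$ is drawn once and $\bar\pi$ then acts in it.

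An algorithm is *Bayes-optimal* if it maximizes $\mathbb E_{p,\bar\pi}[G]$, and its *regret* is its shortfall from this maximum. It is *shaped-optimal* if it maximizes $\mathbb E_{p,\bar\pi}[G']$. For regular $F$, both objectives are continuous on the compact product space of algorithms, so maximizers exist.

We say that $F$ *preserves optimality* for $p$ if every shaped-optimal algorithm is Bayes-optimal. As in [1], histories contain only the real rewards, and the same $F$ is used for every prior. A *bandit prior* is a finitely supported prior on bandits that share an initial state. Its arms may be correlated.

## 3 Potentials Alone Do Not Characterize Optimality Preservation

Call a potential *vanishing* if $\gamma^t\max_{h_t}|\phi(h_t)|\to0$. Bounded potentials and visit counts are vanishing. The following observations show what a characterization must account for.

**Proposition 3.1.**

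1. Every pseudo-reward is a BAMPF for some real potential.
2. $F(h_t)=r_t$ preserves optimality for every prior, but is not a BAMPF with a vanishing potential.
3. Some bounded $F$ preserves optimality for every prior concentrated on one MDP, although its shaped return is not a function of $s_0$ and $G$.

*Proof.* (1) Set $\phi(h_0)=0$ and $\phi(h_t)=(F(h_t)+\phi(h_{t-1}))/\gamma$.

(2) Here $G'=2G$, whereas a vanishing potential would give $G'=G-\phi(h_0)$.

(3) Let $F=-1$ when the latest action differs from an action taken earlier in the same state, and $F=0$ otherwise. Then $G'\le G$, with equality under any stationary deterministic policy. A known MDP has an optimal policy of this kind. The two optimal values therefore coincide, and every shaped-optimal algorithm is optimal. Now take two trajectories that stay in $s_0$ and have the same rewards, of which only one ever changes action. They have equal $G$ and different $G'$. ∎

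By (1), the sufficiency claim of [1] needs a growth condition, which its telescoping proof uses implicitly. By (2), necessity fails once potentials are required to vanish. By (3), allowing a rescaling does not rescue a proof that uses only known MDPs.

## 4 Preserving Optimality with Scaled BAMPFs

### 4.1 Definition of Scaled BAMPFs

**Definition 4.1 (Scaled BAMPF).** $F$ is a *scaled BAMPF* if, for some vanishing potential $\phi$ and some $c:\mathcal S\to[-1,\infty)$,
$$F(h_t)=c(s_0)\,r_t+\gamma\phi(h_t)-\phi(h_{t-1}).$$
It is *proper* if $c(s_0)>-1$ for every $s_0$.

**Lemma 4.2.** $F$ is a scaled BAMPF with coefficient $c\ge-1$ if and only if $F$ is regular and $G'=(1+c(s_0))G+\beta(s_0)$ on all trajectories, for some function $\beta$. If such an $F$ is bounded, so is its potential.

*Proof.* The first $t$ discounted potential terms sum to $\gamma^t\phi(h_t)-\phi(h_0)$. This gives the forward direction.

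Conversely, let $F^\circ(h_t)=F(h_t)-c(s_0)r_t$. Its discounted sum is $\beta(s_0)$ on every trajectory. Hence
$$\phi(h_t)=-\sum_{j\ge0}\gamma^jF^\circ(h_{t+j+1})$$
does not depend on the continuation of $h_t$. This is a potential for $F^\circ$. It vanishes by regularity, and it is bounded if $F$ is. ∎

The distance from a regular $F$ to the scaled BAMPFs, measured in shaped return, is therefore
$$\operatorname{dist}(F)=\max_{s_0}\ \min_{\alpha\ge0,\ \beta\in\mathbb R}\ \sup\,|G'-\alpha G-\beta|.$$
The supremum is over trajectories from $s_0$. The minimum is attained because $G$ is not constant.

We compare this distance with two measures of the harm that $F$ can do:

- $\overline\rho(F)$ is the supremum, over **all** priors, of the **largest** regret of a shaped-optimal algorithm.
- $\underline\rho(F)$ is the supremum, over **bandit** priors, of the **smallest** regret of a shaped-optimal algorithm.

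Clearly $\underline\rho\le\overline\rho$, so a bound on $\underline\rho$ is the weaker hypothesis.

### 4.2 Scaled BAMPFs Are Necessary and Sufficient

**Theorem 4.3 (Scaled BAMDP Shaping Theorem).** For a regular pseudo-reward $F$, the following are equivalent:

- (a) $F$ preserves optimality for every prior.
- (b) $F$ preserves optimality for every bandit prior.
- (c) $F$ is a proper scaled BAMPF.

Moreover, $\underline\rho(F)=0$ if and only if $F$ is a scaled BAMPF.

*Proof sketch.* Sufficiency follows from Lemma 4.2. For necessity, we use bandits whose arms are almost identical. An optimal learner then acts almost myopically, and its preferences are governed by moments of the prior. Polynomial interpolation lets us prescribe these moments so that the learner follows a chosen history and reaches a tie. At the tie, the real and shaped returns must respond proportionally to perturbations of the prior. These proportionalities force $G'$ to be affine in $G$. Appendices A.1–A.4 give the full proof. ∎

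The theorem needs no auxiliary states or reward values, so it applies even to two-armed Bernoulli bandits. It also shows that a pseudo-reward which preserves the best algorithms for all bandit priors preserves the entire ranking of algorithms in every BAMDP with a fixed initial state.

### 4.3 Nearly Harmless Pseudo-Rewards Are Nearly Scaled BAMPFs

Theorem 4.3 leaves open whether a pseudo-reward far from this family could cause only negligible regret. Our second theorem rules this out. Define
$$\theta=\frac{\log(1/\gamma)}{\log(10^4\,n/\gamma)},\qquad \theta^*=\frac{\log(1/\gamma)}{\log(n/\gamma)}.$$

**Theorem 4.4 (Stability).** There is a constant $C$, depending only on $\mathcal S,\mathcal A,\mathcal R,\gamma$, such that whenever $|r_t+F(h_t)|\le B$ for all histories,
$$\operatorname{dist}(F)\le C\,B\,\underline\rho(F)^{\theta}.$$
For every $\mathcal S,\mathcal A,\mathcal R,\gamma$, no such bound holds with an exponent greater than $\theta^*$, even if $\underline\rho$ is replaced by $\overline\rho$.

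*Proof sketch.* The priors above can enforce any history of length less than $T$ with a margin of at least $(\gamma/(6000n))^T$. Regret below this level pins down $G'$ up to roughly the discounted tail $\gamma^T$. For the limit on the exponent, we put a bonus on a single history that has probability at most $n^{-T}$ in every MDP. See Appendix A.5. ∎

The ratio $\theta^*/\theta$ is always below $15$ and tends to $1$ as $n\to\infty$. Since $\theta^*<1$, a linear bound is never possible.

### 4.4 Consequences for Intrinsic Motivation

Many IM terms, such as count bonuses and errors in predicting the next state, depend only on past states and actions. We call these *reward-blind*. For them the rescaling disappears, and we recover the form proposed in [1] together with bounds in both directions.

**Corollary 4.5.** A regular reward-blind $F$ preserves optimality for every prior if and only if it is a BAMPF with a vanishing potential. If $F$ is reward-blind and $|r_t+F(h_t)|\le B$, then
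$$\left(\frac{\operatorname{dist}(F)}{CB}\right)^{1/\theta}\le\underline\rho(F)\le\overline\rho(F)\le2\operatorname{dist}(F).$$

*Proof.* Let $\Phi=G'-G$, and for each $s_0$ take minimizing $\alpha,\beta$. Then $|\Phi-(\alpha-1)G-\beta|\le\operatorname{dist}(F)$. Replacing all rewards in a trajectory by $0$ leaves $\Phi$ unchanged, so $|\Phi-\beta(s_0)|\le\operatorname{dist}(F)$ on every trajectory.

The expectations of $\Phi$ under two algorithms thus differ by at most $2\operatorname{dist}(F)$, which bounds $\overline\rho$. The lower bound is Theorem 4.4. If $\operatorname{dist}(F)=0$ then $G'=G+\beta(s_0)$, so the first claim follows from Theorem 4.3 and Lemma 4.2. ∎

In particular, regret at most $\epsilon$ on bandit priors certifies regret at most $2CB\epsilon^\theta$ in every BAMDP, including those whose dynamics depend on the state.

## 5 Related Work

**Potential-Based Shaping.** The closest work is Lidayan et al. [1], to whom the BAMDP formulation of shaping and the notion of a BAMPF are due. Their characterization is the one reported in a recent survey [4]. The telescoping argument, and the recovery of a potential from a tail sum, come from Ng et al. [2]. Forbes et al. [5] give optimality-preserving conversions of non-Markovian rewards in episodic MDPs. Their later method ADOPS [6] goes beyond potentials by using value functions of the environment at hand, and its guarantee concerns optimal MDP policies. We characterize what a single function of the history can guarantee about Bayes-optimality across all priors.

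**Reward Equivalence and Regret.** For Markov rewards and fixed dynamics, Skalse and Abate [7] characterize equal policy orderings through potential shaping, redistribution over next states and positive scaling. STARC metrics [8] give upper and lower regret bounds in that finite-dimensional setting. Li et al. [9] bound regret from above using the residual from potential shaping. In our setting the space of pseudo-rewards is infinite-dimensional, only optimal algorithms are constrained, and linear stability fails.

**Identifying Preferences from Optimal Choices.** Uniqueness of utility up to a positive affine map is classical when all lotteries can be compared [10]. Morris and Ui [11] relate equal best responses to proportional payoff differences, and Lemma A.2 is an approximate, sequential version of their idea. Leike and Hutter [12] construct priors that make a Bayesian agent follow a given policy, using general history-dependent environments. De Oliveira and Lamba [13] study which action sequences some information structure can rationalize. Lemma A.1 has a similar purpose, but uses only stationary bandits and controls the margins.

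## 6 Discussion

Proper scaled BAMPFs are the only regular pseudo-rewards that are safe for every prior, and bounded pseudo-rewards that are nearly safe lie near this family. A designer who wants a substantially different pseudo-reward with a comparable guarantee must therefore use knowledge of the domain.

We have not determined the exact stability exponent within $[\theta,\theta^*]$, and we have not optimized the constants. Our priors have correlated arms and supports that grow with the length of the history being tested. Narrower classes of priors can admit more pseudo-rewards, as known MDPs do. Characterizing these for independent arms, or for priors of bounded support, is a natural next step.

## A Proofs of the Shaping Theorems

Fix a regular $F$ and an initial state $s_0$. Constants in $O(\cdot)$, and the threshold $T_0$ below, depend only on $\mathcal S,\mathcal A,\mathcal R,\gamma$. They do not depend on $F$, on $T$ or on any history. We enlarge $T_0$ finitely many times.

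For a bandit $M$ and a history $g$, let $L_M(g)=\prod_{k<|g|}M(y_{k+1}\mid a_k)$. For $X\in\{G,G'\}$, let $X_M(\bar\pi\mid g)$ be the expectation of $X$ when the trajectory begins with $g$ and $\bar\pi$ acts in $M$ thereafter.

We allow priors $p$ to be unnormalized, which multiplies regret by the total mass. For an action $i$, define
$$Q_p(g,i)=\max_{\bar\pi:\ \bar\pi(g)=i}\ \sum_Mp(M)L_M(g)\,G_M(\bar\pi\mid g).$$

Call $g$ *consistent* with $\bar\pi$ if $\bar\pi$ selects each action in $g$ at the corresponding prefix. In that case, the total value of $X$ under $p$ and $\bar\pi$ equals $\sum_Mp(M)L_M(g)X_M(\bar\pi\mid g)$ plus a term unaffected by the choices at $g$ and its extensions. Replacing those choices gives two facts.

- **(S1)** If $\bar\pi$ has regret at most $\epsilon$, then $Q_p(g,\bar\pi(g))\ge\max_iQ_p(g,i)-\epsilon$ at every consistent $g$. Likewise, a continuation attaining $Q_p(h,i)$ maximizes $Q_p(g,\cdot)$ at every strict extension $g$ of $h$ consistent with that continuation.
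- **(S2)** A shaped-optimal algorithm maximizes $\sum_Mp(M)L_M(g)G'_M(\cdot\mid g)$ at every consistent $g$.

Fix outcomes $y^+,y^-$ with rewards $1,0$, and a partition $\mathcal Y=\mathcal Y_0\cup\mathcal Y_1$ into nonempty sets. Put $w(y)=1/|\mathcal Y_j|$ for $y\in\mathcal Y_j$. Let $w(g)\ge n^{-|g|}$ be the product of $w$ over the outcomes in $g$.

For $x\in[0,1]$, let $u_x$ be the distribution equal to $xw$ on $\mathcal Y_1$ and $(1-x)w$ on $\mathcal Y_0$. Independent draws from $u_x$ produce the outcomes of $g$ with probability $w(g)P_g(x)$, where
$$P_g(x)=x^{n_1}(1-x)^{n_0}$$
and $n_j$ counts the outcomes of $g$ in $\mathcal Y_j$.

### A.1 Bandit Priors Can Enforce Any History

Fix distinct actions $a,b$, a history $h=h_t$ with actions $a_0,\dots,a_{t-1}$, and a horizon $T>t$. We *prescribe* actions at two kinds of history:

- At a prefix $h_k$ with $k<t$, we prescribe $a_k$.
- At a strict extension of $h$ of length less than $T$, we prescribe $a$ if all outcomes after $h$ lie in $\mathcal Y_1$, and $b$ otherwise.

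**Lemma A.1 (Steering).** For $T\ge T_0$ there is a finitely supported measure $p$ on bandits starting at $s_0$, of mass at most $1$, with the following properties.

1. At each prescribed history $g$, the prescribed action exceeds every other action in $Q_p(g,\cdot)$ by at least $1200^{-T}\gamma^{|g|}w(g)$.
2. $Q_p(h,a)=Q_p(h,b)$, and this value exceeds that of every other action by at least $1200^{-T}\gamma^tw(h)$.

*Proof.* **Step 1: choosing the moments.** Write $P_{h_{k+1}}=\chi_kP_{h_k}$ with $\chi_k\in\{x,1-x\}$. Given a real polynomial $P$, set $R_0=P$ and divide successively: $R_k=v_k+\chi_kR_{k+1}$, where $v_k$ is the value of $R_k$ at the root of $\chi_k$. This gives
$$P=\sum_{k<t}v_kP_{h_k}+P_hR_t.$$
For a parameter $z\in[3/4,5/4]$ and each action $i$, define the linear functional
$$\ell_i(P)=\sum_{k<t:\ a_k=i}v_k+\mathbf 1[i=a]\,zR_t(1)+\mathbf 1[i=b]\,R_t(1/2).$$

For $k<t$ we have $\ell_i(P_{h_k})=\mathbf 1[i=a_k]$. Suppose instead that $g$ extends $h$ by $j\ge0$ steps. Then $\ell_b(P_g)=2^{-j}$. The value $\ell_a(P_g)$ is $z$ if all $j$ new outcomes lie in $\mathcal Y_1$, and $0$ otherwise. All other $\ell_i(P_g)$ are $0$.

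So, for $T\ge2$, each prescribed action leads in $\ell_i(P_g)$ by at least $2^{-T}$. At $h$, the values are $z$ for $a$, $1$ for $b$, and $0$ for the remaining actions.

**Step 2: realizing them with nonnegative weights.** Let $\|\cdot\|$ be the supremum norm on the complex disc $|x-1/2|\le5/2$. On its boundary $|\chi_k|\ge2$, and $|v_k|\le\|R_k\|$. The maximum principle gives $\|R_{k+1}\|\le\|R_k\|$. Hence $|\ell_i(P)|\le(T+1)\|P\|$.

Let $\Lambda_0,\dots,\Lambda_T$ be the Lagrange basis for the nodes $x_j=j/T$. Every point of the disc is within $3$ of every node, so
$$\|\Lambda_j\|\le\frac{(3T)^T}{j!\,(T-j)!}\le(3e)^T\binom Tj.$$
Define
$$p_{j,i}=17^{-T}\left((T+1)(3e)^T\binom Tj+\ell_i(\Lambda_j)\right)\ge0.$$
The total weight is at most $2|\mathcal A|(T+1)(6e/17)^T$, which is at most $1$ for large $T$. For $|g|\le T$, Lagrange interpolation gives
$$\sum_j(p_{j,i}-p_{j,i'})P_g(x_j)=17^{-T}(\ell_i-\ell_{i'})(P_g).\tag{1}$$

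**Step 3: the bandits.** Let $d=35^{-T}$. In the bandit $M_{j,i}$, arm $i$ has law $(1-d)u_{x_j}+d\,\mathbf 1_{y^+}$, and every other arm has law $(1-d)u_{x_j}+d\,\mathbf 1_{y^-}$. Let $p$ give this bandit weight $p_{j,i}$, and write $L_{j,i}$ for its likelihood.

Each factor of $L_{j,i}(g)/w(g)$ is within $dn$ of the corresponding factor of $P_g(x_j)$, which lies in $[0,1]$. For $|g|\le T$ and large $T$, it follows that
$$|L_{j,i}(g)/w(g)-P_g(x_j)|\le(1+dn)^T-1\le2dnT\le1.\tag{2}$$

In $M_{j,i}$, the arms have a common mean reward, except that arm $i$ pays $d$ more. Therefore
$$Q_p(g,i')=C_g+d\gamma^{|g|}\Big(\sum_jp_{j,i'}L_{j,i'}(g)+\gamma H(g,i')\Big),$$
where $C_g$ does not depend on $i'$, and
$$H(g,i')=\max_{(\bar\pi_y)_{y\in\mathcal Y}}\ \sum_{j,i}p_{j,i}L_{j,i}(g)\sum_yM_{j,i}(y\mid i')\,N_{j,i}(\bar\pi_y).$$
Here $\bar\pi_y$ is the continuation used after outcome $y$. The quantity $N_{j,i}(\bar\pi_y)\in[0,1/(1-\gamma)]$ is its expected discounted number of pulls of arm $i$ in $M_{j,i}$.

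The maximum ranges over the same set for every $i'$. Changing $i'$ moves each law $M_{j,i}(\cdot\mid i')$ by at most $d$ in total variation. By (2), it therefore changes $H$ by $O(d\,w(g))$. Combining this with (1) and (2),
$$Q_p(g,i)-Q_p(g,i')=d\gamma^{|g|}w(g)\Big(17^{-T}(\ell_i-\ell_{i'})(P_g)+O(T\,35^{-T})\Big).$$

For large $T$, a lead of $2^{-T}$ in $\ell$ thus gives a lead in $Q_p$ of at least
$$\tfrac12\,1190^{-T}\gamma^{|g|}w(g)\ge1200^{-T}\gamma^{|g|}w(g).$$
This proves all the stated margins, for every $z$. Finally, $Q_p(h,a)-Q_p(h,b)$ is continuous in $z$, negative at $z=3/4$ and positive at $z=5/4$. We choose $z$ where it is zero. ∎

### A.2 Real and Shaped Trade-Offs Are Proportional

Let $\tau_t$ be the largest difference in $G'$ between two trajectories from $s_0$ that share their first $t$ steps. Put
$$\delta_T=\max_{0\le t\le T}\gamma^{T-t}\tau_t.$$
Regularity gives $\tau_t\downarrow0$, and hence $\delta_T\to0$. In this subsection and the next we assume
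$$T\ge T_0,\qquad\underline\rho(F)\le\left(\frac{\gamma}{6000\,n}\right)^T,\tag{3}$$
and we write $\delta=\delta_T$.

Let $\mathcal D$ be the set of distributions $\mu$ on $\mathcal Y$ with $w/4\le\mu\le3w/4$. It has nonempty interior in the simplex. Write $m_\mu$ for the mean reward under $\mu$. A *test bandit* starts at $s_0$ and has all its arm laws in $\mathcal D$. Its likelihoods satisfy $4^{-|g|}w(g)\le L_M(g)\le w(g)$.

For $i\in\{a,b\}$, let $\kappa_i$ be the following continuation. It first plays $i$. It then plays $a$ as long as all outcomes since it began lie in $\mathcal Y_1$, and plays $b$ forever afterwards.

Suppose arms $a$ and $b$ of $M$ have laws $\nu$ and $\mu$. The expected discounted number of pulls of $a$ is $1/(1-\gamma\nu(\mathcal Y_1))$ under $\kappa_a$, and $\gamma\mu(\mathcal Y_1)$ times this under $\kappa_b$. Hence
$$G_M(\kappa_a\mid h)-G_M(\kappa_b\mid h)=\gamma^{|h|}\psi(M),\qquad\psi(M)=(m_\nu-m_\mu)\frac{1-\gamma\mu(\mathcal Y_1)}{1-\gamma\nu(\mathcal Y_1)}.$$
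The shaped counterpart is
$$\Delta_h(M)=G'_M(\kappa_a\mid h)-G'_M(\kappa_b\mid h),\qquad|\Delta_h(M)|\le\tau_{|h|}.$$
For any function $f$ of bandits and any finitely supported measure $q$, we write $f(q)=\sum_Mq(M)f(M)$.

**Lemma A.2 (Proportionality).** Assume (3). For every history $h$ and all distinct $a,b$, there is $\lambda_h=O(\tau_0)$ such that, for all test bandits $M$,
$$\Delta_h(M)=\lambda_h\psi(M)+O(\delta).$$

*Proof.* Let $t=|h|$. If $t\ge T$, take $\lambda_h=0$. Otherwise take $p$ from Lemma A.1.

**Step 1: perturbing the tie.** Let $\eta=5000^{-T}$. For a finitely supported measure $q$ on test bandits, of mass at most $1$, define
$$p_q(M)=p(M)+\eta\,q(M)\,\frac{w(h)}{L_M(h)},$$
where the second term is zero outside the support of $q$.

The added mass is at most $\eta4^T=1250^{-T}$. The returns of trajectories extending $g$ lie in an interval of length $\gamma^{|g|}/(1-\gamma)$. So the perturbation changes each difference of $Q$-values at $g$ by at most $1250^{-T}\gamma^{|g|}w(g)/(1-\gamma)$. For large $T$, at least half of each margin in Lemma A.1 survives.

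By (S1), for $i\in\{a,b\}$, the continuations attaining $Q_p(h,i)$ and $Q_{p_q}(h,i)$ both agree with $\kappa_i$ before time $T$. In any bandit, their expected returns are therefore within $\gamma^T/(1-\gamma)$ of that of $\kappa_i$. Evaluating each maximizer in the other problem shows that
$$\Big|Q_{p_q}(h,i)-Q_p(h,i)-\eta w(h)\sum_Mq(M)G_M(\kappa_i\mid h)\Big|\le\frac{\eta w(h)\gamma^T}{1-\gamma}.$$
Since $Q_p(h,a)=Q_p(h,b)$, we obtain
$$\big|Q_{p_q}(h,a)-Q_{p_q}(h,b)-\eta w(h)\gamma^t\psi(q)\big|\le\frac{2\eta w(h)\gamma^T}{1-\gamma}.\tag{4}$$

**Step 2: reading off shaped preferences.** The mass of $p_q$ is at most $2$. By (3), it has a shaped-optimal algorithm $\bar\pi_q$ with regret at most $2(\gamma/(6000n))^T$. For large $T$, this is smaller than every surviving margin and smaller than $\eta w(h)\gamma^T$.

By (S1), $h$ is consistent with $\bar\pi_q$, and from $h$ until time $T$ this algorithm agrees with $\kappa_a$ or $\kappa_b$. Set $\zeta=3\gamma^{T-t}/(1-\gamma)$. By (4), it agrees with $\kappa_a$ if $\psi(q)\ge\zeta$, and with $\kappa_b$ if $\psi(q)\le-\zeta$.

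Take two such measures with $\psi(q^+)\ge\zeta$ and $\psi(q^-)\le-\zeta$, and let
$$f(M)=G'_M(\bar\pi_{q^+}\mid h)-G'_M(\bar\pi_{q^-}\mid h).$$
Then $|f-\Delta_h|\le2\tau_T$. By (S2),
$$\sum_Mp_{q^+}(M)L_M(h)f(M)\ \ge\ 0\ \ge\ \sum_Mp_{q^-}(M)L_M(h)f(M).$$
On subtracting, the contribution of $p$ cancels, leaving $f(q^+)\ge f(q^-)$. Thus
$$\Delta_h(q^+)-\Delta_h(q^-)\ge-4\tau_T.\tag{5}$$

**Step 3: proportionality.** Fix test bandits $M^+,M^-$ and a constant $\psi_0>0$, independent of $h$, $T$ and $F$, with $\psi(M^+)\ge\psi_0$ and $\psi(M^-)\le-\psi_0$. Note that $\zeta\tau_t=O(\delta)$. If $\zeta>\psi_0/2$, then $\tau_t=O(\delta)$, and $\lambda_h=0$ works.

Otherwise, let $q_0^\pm$ put mass $\zeta/\psi_0\le1/2$ on $M^\pm$, so that $\Delta_h(q_0^\pm)=O(\delta)$. Suppose $q$ has mass at most $1/2$ and $\psi(q)=0$. Applying (5) to the pairs $(q+q_0^+,\,q_0^-)$ and $(q_0^+,\,q+q_0^-)$ gives $\Delta_h(q)=O(\delta)$. By scaling, this holds for every $q$ of mass $O(1)$ with $\psi(q)=0$.

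Set $\lambda_h=\Delta_h(M^+)/\psi(M^+)$ and $\xi=\Delta_h-\lambda_h\psi$, so that $\xi(M^+)=0$. If $\psi(M)\le0$, let $q$ put mass $1$ on $M$ and mass $|\psi(M)|/\psi(M^+)=O(1)$ on $M^+$. Then $\psi(q)=0$, so $\xi(M)=\xi(q)=\Delta_h(q)=O(\delta)$. In particular, $\xi(M^-)=O(\delta)$. If $\psi(M)>0$, balancing $M$ against $M^-$ in the same way gives $\xi(M)=O(\delta)$. ∎

### A.3 Proportional Trade-Offs Determine the Shaped Return

So far the coefficients $\lambda_h$ at different histories are unrelated. The nonlinearity of $\psi$ links them. Fix $\mu_1,\mu_2\in\mathcal D$ with distinct means $m_1,m_2$. Let $W_h^{b,\mu}$ be the expected shaped return from $h$ when arm $b$ is played forever and has law $\mu$.

**Lemma A.3.** Assume (3). Let $a\ne b$ and $\mu\in\{\mu_1,\mu_2\}$. Write $W_h=W_h^{b,\mu}$, and define $\alpha_h=\alpha_h^{a,b,\mu}=W_{hay^+}-W_{hay^-}$. Then, for all $h$ and $y$,
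$$W_{hay}-W_h=\alpha_h\,(r(y)-m_\mu)+O(\delta),\qquad\alpha_{hay}=\gamma\alpha_h+O(\delta).\tag{6}$$

*Proof.* Let $M$ give arm $a$ the law $\nu\in\mathcal D$ and all other arms the law $\mu$. Put $Z_h=G'_M(\kappa_a\mid h)-W_h$. Conditioning on the first outcome under $\kappa_b$ and under $\kappa_a$ gives, respectively,
$$Z_h=\Delta_h(M)+\sum_{y\in\mathcal Y_1}\mu(y)Z_{hby},\tag{7}$$
$$Z_h=\sum_{y\in\mathcal Y}\nu(y)(W_{hay}-W_h)+\sum_{y\in\mathcal Y_1}\nu(y)Z_{hay}.\tag{8}$$

Define the affine functions $E(\nu)=m_\nu-m_\mu$ and $D(\nu)=1-\gamma\nu(\mathcal Y_1)$. Since $Z$ is bounded and $\mu(\mathcal Y_1)\le3/4$, iterating (7) expresses $Z_h$ as a combination of values $\Delta_g(M)$. The weights are nonnegative, do not depend on $\nu$, and sum to at most $4$. Lemma A.2 then gives
$$Z_h=\hat\lambda_h\,\frac{E(\nu)}{D(\nu)}+O(\delta),$$
with $\hat\lambda_h$ independent of $\nu$.

Substitute this into (8) and multiply by $D$. We find that $AD-EN=O(\delta)$ on $\mathcal D$, where
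$$A(\nu)=\sum_y\nu(y)(W_{hay}-W_h),\qquad N(\nu)=\hat\lambda_h-\sum_{y\in\mathcal Y_1}\nu(y)\hat\lambda_{hay}.$$

Consider the seminorm $\sup_{\mathcal D}|AD-EN|$ on the finite-dimensional space of all pairs $(A,N)$ of affine functions on the simplex. If it is zero, then $AD=EN$ as polynomials in $n-1$ coordinates, since $\mathcal D$ has interior. The polynomial $E$ has degree one. It does not divide $D$, because $E(\mu)=0\ne D(\mu)$. So $E$ divides $A$, and $(A,N)=k(E,D)$ for a scalar $k$.

The seminorm is therefore a norm on the quotient by this line. By equivalence of norms, our particular pair satisfies
$$(A,N)=k(E,D)+O(\delta)$$
on the whole simplex, for some $k$ depending on $h$.

We evaluate this at the vertices. The first coordinate gives $W_{hay}-W_h=k(r(y)-m_\mu)+O(\delta)$. Hence $k=\alpha_h+O(\delta)$, which proves the first relation in (6).

At a vertex in $\mathcal Y_0$, the second coordinate gives $\hat\lambda_h=\alpha_h+O(\delta)$, and this holds for every history. At a vertex $y\in\mathcal Y_1$, it gives $\hat\lambda_h-\hat\lambda_{hay}=(1-\gamma)\alpha_h+O(\delta)$. Together these prove the second relation for $y\in\mathcal Y_1$.

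Exchanging $\mathcal Y_0$ and $\mathcal Y_1$ changes none of $\mathcal D$, $W$ and $\alpha$. The same argument therefore covers $y\in\mathcal Y_0$. ∎

To sum these relations, define
$$\sigma(x)=\inf_{J\ge1}\,(Jx+\delta_J).$$
Then $\sigma(x)\ge x$, and $\sigma(x)\to0$ as $x\to0$.

**Proposition A.4.** Assume (3). There are $\alpha\ge0$ and $\beta$ such that, on all trajectories from $s_0$,
$$G'=\alpha G+\beta+O\big(\sigma(\sigma(\delta_T))\big).$$

*Proof.* We first record a summation rule. Suppose each $W_g$ is an average of $G'$ over trajectories extending $g$, and $\alpha_g=O(\tau_0)$. Suppose also that relations of the form (6), with mean $m$ and error $O(x)$, hold at every step of a trajectory from $h_t$ onwards.

The errors in the second relation sum geometrically, so $\alpha_{h_{t+j}}=\gamma^j\alpha_{h_t}+O(x)$. Sum the first relation over $J$ steps, and use $|G'-W_{h_{t+J}}|\le\tau_J\le\delta_J$ and $\gamma^J\tau_0\le\delta_J$. Optimizing over $J$ gives
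$$G'=W_{h_t}+\alpha_{h_t}\sum_{j\ge0}\gamma^j(r_{t+j+1}-m)+O(\sigma(x)).\tag{9}$$

By Lemma A.3, (9) holds with $x=\delta$ on trajectories that use only action $a$ after $h$. Averaging over independent outcomes with law $\mu'$ gives
$$W_h^{a,\mu'}=W_h^{b,\mu}+\alpha_h^{a,b,\mu}\,\frac{m_{\mu'}-m_\mu}{1-\gamma}+O(\sigma(\delta))\tag{10}$$
for all $a\ne b$ and $\mu,\mu'\in\{\mu_1,\mu_2\}$. Taking $\mu'=\mu$ shows that $W_h^{a,\mu}$ is independent of $a$, up to $O(\sigma(\delta))$.

Fix an action $b_0$ and set
$$\widetilde W_h=W_h^{b_0,\mu_1},\qquad\widetilde\alpha_h=(1-\gamma)\,\frac{W_h^{b_0,\mu_2}-W_h^{b_0,\mu_1}}{m_2-m_1}.$$
Taking $(\mu,\mu')=(\mu_1,\mu_2)$ in (10) shows that $\alpha_h^{a,b,\mu_1}=\widetilde\alpha_h+O(\sigma(\delta))$ for all $a\ne b$.

The single pair $(\widetilde W,\widetilde\alpha)$ therefore satisfies (6) for **every** action, with mean $m_1$ and error $O(\sigma(\delta))$. Applying (9) from the initial history gives
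$$|G'-\alpha G-\beta|\le\epsilon'=O\big(\sigma(\sigma(\delta))\big)$$
on all trajectories from $s_0$, with $\alpha=\widetilde\alpha_{h_0}$ and a constant $\beta$.

It remains to handle $\alpha<0$. Consider the known bandit in which arm $a$ always yields $y^+$ and all other arms yield $y^-$. By (3), some shaped-optimal algorithm has return at least $1/2$. Always playing $b$ has return $0$. Comparing their shaped returns gives $0\le\alpha/2+2\epsilon'$, so $|\alpha|\le4\epsilon'$. Replacing $\alpha$ by $0$ then changes the error by $O(\epsilon')$. ∎

### A.4 Proof of Theorem 4.3

*Proof (Sufficiency).* Assume (c). By Lemma 4.2, $G'=\alpha(s_0)G+\beta(s_0)$ with $\alpha(s_0)>0$. An algorithm observes $s_0$, so it maximizes either objective exactly when it maximizes that objective's conditional expectation for each $s_0$ of positive probability. The two objectives thus have the same maximizers. This proves (a), which implies (b).

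If only $\alpha(s_0)\ge0$, every Bayes-optimal algorithm is still shaped-optimal. So $\underline\rho(F)=0$ for every scaled BAMPF. ∎

*Proof (Necessity).* If $\underline\rho(F)=0$, then (3) holds for all $T\ge T_0$. Letting $T\to\infty$ in Proposition A.4, for each $s_0$, gives $\operatorname{dist}(F)=0$. By Lemma 4.2, $F$ is a scaled BAMPF.

Now assume (b), which implies $\underline\rho(F)=0$. If $c(s_0)=-1$ for some $s_0$, every algorithm is shaped-optimal from that state. This contradicts (b) for a known bandit with unequal mean rewards. Hence $F$ is proper. ∎

*Remark (Infinite state and reward sets).* The implication (b)⇒(c) also holds for arbitrary $\mathcal S$ and $\{0,1\}\subseteq\mathcal R\subseteq[0,1]$, with suprema in place of maxima over histories. Apply the theorem to finite subsets containing $s_0$ and $\{0,1\}$. The resulting $\alpha,\beta$ do not depend on the subsets, since two fixed trajectories with different returns determine them. Every trajectory shares arbitrarily long prefixes with trajectories over finite subsets. Regularity therefore extends $G'=\alpha G+\beta$ to all trajectories, and the proof of Lemma 4.2 applies unchanged.

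### A.5 Proof of Theorem 4.4

*Proof (Stability).* The bound on the composite reward makes $F$ regular and gives $\tau_t\le2B\gamma^t/(1-\gamma)$. Hence $\delta_T=O(B\gamma^T)$. Taking $J=T$ in both applications of $\sigma$, Proposition A.4 yields
$$\operatorname{dist}(F)=O(BT^2\gamma^T)$$
whenever (3) holds.

Write $\rho=\underline\rho(F)$. If $\rho=0$, the claim follows from Theorem 4.3. If $\rho>(\gamma/(6000n))^{T_0}$, it follows from $\operatorname{dist}(F)\le B/(1-\gamma)$ by enlarging $C$.

Otherwise, take the largest $T$ satisfying (3). Then $T=O(\log(1/\rho))$ and $\gamma^{T+1}\le\rho^{\theta'}$, where
$$\theta'=\frac{\log(1/\gamma)}{\log(6000\,n/\gamma)}>\theta.$$
Therefore $\operatorname{dist}(F)=O\big(B\rho^{\theta'}\log^2(1/\rho)\big)=O(B\rho^\theta)$. ∎

*Proof (Limit on the exponent).* Fix an action $a$ and an integer $k\ge1$. Form a directed multigraph on $\mathcal S$ with $k$ edges from $s$ to $s'$ labeled $y$, for each state $s$ and outcome $y=(r,s')$. It is strongly connected, and all in-degrees and out-degrees equal $kn$. It therefore has an Euler circuit.

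This circuit defines a history $h^*$ of length $T=kn|\mathcal S|$ that uses only action $a$. Under any MDP and any algorithm, the AM–GM inequality bounds the probability of $h^*$ by
$$\prod_s\prod_yM(y\mid s,a)^k\le n^{-T}.$$

Let $F$ equal $1$ at $h^*$ and $0$ elsewhere, so that we may take $B=2$. Under every prior and algorithm, the expected discounted bonus lies in $[0,\gamma^{T-1}n^{-T}]$. Hence
$$\overline\rho(F)\le\gamma^{T-1}n^{-T}.$$

Now take a trajectory through $h^*$ and change only the last action of $h^*$. This leaves $G$ unchanged and changes $G'$ by $\gamma^{T-1}$. So $\operatorname{dist}(F)\ge\gamma^{T-1}/2$.

If $\operatorname{dist}(F)\le CB\,\overline\rho(F)^\vartheta$ held for all these $F$, letting $k\to\infty$ would give $\gamma\le(\gamma/n)^\vartheta$, that is, $\vartheta\le\theta^*$. ∎
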